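# Analysis of Exchange Ratio under Lipschitz and Smooth Changes of Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nagata and Watanabe showed that, at low temperature, the exchange Monte Carlo method rejects a fraction of exchanges determined by the largest pole of a zeta function. We ask whether this loss can be removed by transforming the two positions as they are exchanged, using maps whose regularity is uniform in the temperature. For every real analytic energy on a ball or cube, with a positive continuous prior and a fixed ratio of temperatures, we construct uniformly bi-Lipschitz maps for which the average exchange ratio tends to one. If the maps must also have equicontinuous derivatives, the answer depends on the dimension $d$. For $d\le2$ and interior ground states, the loss can be made arbitrarily small. For each $d\ge3$, there is a polynomial energy for which it cannot, and we calculate the exact optimum. For each $d\ge6$, there is one for which such maps gain nothing whenever the ordinary limiting exchange ratio is at least $1/2$.**

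## I. INTRODUCTION

The exchange Monte Carlo (MC) method [3] runs Markov chains at several temperatures and exchanges their positions. Nagata and Watanabe [6] analyzed it for a real analytic energy whose ground states may form a singular set. For inverse temperatures $nt$ and $n(t+\Delta t)$, they found that the average exchange ratio converges, as $n\to\infty$, to
$$1-\frac{|\Delta t|}{t}\frac{\Gamma(\lambda+\frac12)}{\sqrt\pi\,\Gamma(\lambda)}+O\Big(\Big(\frac{\Delta t}{t}\Big)^2\Big),\tag{1}$$
where $-\lambda$ is the largest pole of the zeta function of the energy.

For a normal distribution this loss is avoidable. If one position is contracted toward the mean and the other is expanded, every exchange is accepted. Tawn and Roberts [9] built an algorithm on this observation and proved a low temperature gain for product targets with a nearly Gaussian mode. More general maps have been learned with neural networks [4][15]. These works do not determine whether good maps of bounded distortion exist near a singular ground state. There, the distribution may concentrate on several thin, curved sheets which approach each other at different speeds.

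In this paper, we ask whether the loss in Eq.(1) is forced by the singularity. We show that bi-Lipschitz maps remove it for every real analytic energy on a ball or cube. Smooth maps make it arbitrarily small in dimension at most two, for interior ground states, but can fail in every higher dimension. To our knowledge, this question has not been studied for general singular energies.

Section II describes the exchange with a map, and Section III formulates the design problem. Section IV contains the four theorems and their proofs. Sections V and VI give the discussion and the conclusion.

## II. EXCHANGE MONTE CARLO METHOD WITH A MAP

Throughout, $W\subset\mathbb R^d$ is a closed ball or cube. The energy $H\not\equiv0$ is real analytic near $W$, with $\min_WH=0$. The prior $\varphi$ is positive and continuous on $W$. Put
$$p_\beta(w)=\frac{1}{Z(\beta)}e^{-\beta H(w)}\varphi(w).$$
We consider the exchange between $p_\beta$ and $p_{R\beta}$, where $R>1$ is fixed and $\beta\to\infty$. In Eq.(1), $\beta=nt$ and $R=1+\Delta t/t$.

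Let $-\lambda$ be the largest pole of $\int_WH^z\varphi\,dw$, and let $m$ be its order. By resolution of singularities [14], the limit
$$\lim_{\beta\to\infty}\beta^\lambda(\log\beta)^{1-m}\int_We^{-\beta H}\psi\,dw\tag{2}$$
exists for every continuous $\psi$, and is positive if $\psi>0$. Hence $p_\beta$ converges weakly to a measure $p_\infty$ on the ground states. Also $Z(a\beta)/Z(\beta)\to a^{-\lambda}$ for every $a>0$. Therefore, under $p_\beta$, the variable $\beta H$ has a bounded exponential moment and converges to the gamma law of shape $\lambda$.

For a bi-Lipschitz homeomorphism $\Phi$ of $W$, define
$$p^\Phi(w)=p_{R\beta}(\Phi(w))\,|\det D\Phi(w)|,\qquad Q=p^\Phi/p_\beta .$$
As in [9], we propose $(w_1,w_2)\to(\Phi^{-1}(w_2),\Phi(w_1))$. Detailed balance holds if this is accepted with probability $\min(1,r)$, where $r=Q(w_1)/Q(\Phi^{-1}(w_2))$. The average exchange ratio is $J_\beta(\Phi)=J(p_\beta,p^\Phi)$, where
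$$J(f,g)=\iint\min\{f(w)g(w'),\,g(w)f(w')\}\,dw\,dw'.$$
The symmetrized Kullback divergence is $I_\beta(\Phi)=\int(p^\Phi-p_\beta)\log Q\,dw$.

The identity map gives the ordinary method. Its limiting ratio is $J_0(R)=2P(RG<G')$, where $G,G'$ are independent gamma variables of shape $\lambda$ (compare [6][8]). Eq.(1) is the expansion of $J_0$ at $R=1$.

## III. DESIGN OF THE MAP

An exact transport map would give $J_\beta=1$, but its distortion need not stay bounded as $\beta\to\infty$. We therefore consider two classes of families $\{\Phi_\beta\}$, defined for large $\beta$.

1) The family is *uniformly bi-Lipschitz* if $\Phi_\beta$ and $\Phi_\beta^{-1}$ have a Lipschitz constant independent of $\beta$.
2) It is *uniformly smooth* if, in addition, the maps are $C^1$ and the derivatives $D\Phi_\beta$ are equicontinuous.

The second class contains every single $C^1$ diffeomorphism, and every uniformly bi-Lipschitz family with bounded second derivatives.

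For probability densities $f,g$, let $\|f-g\|$ be their total variation distance. Since $1-J(f,g)=\|f\otimes g-g\otimes f\|$ and $\min(a,b)\le\sqrt{ab}$,
$$\|f-g\|\le1-J(f,g)\le2\|f-g\|,\qquad J(f,g)\le\Big(\int\sqrt{fg}\Big)^2.\tag{3}$$
For every measurable set $K$, the definition gives
$$0\le J(f,g)-J(f1_K,g1_K)\le2\int_{K^c}f.\tag{4}$$
Finally, $\|p_\beta-p^\Phi\|=\int(1-Q)_+\,p_\beta\,dw$. By Eq.(2), $Q\to1$ wherever
$$\Phi(w)-w\to0,\qquad\beta\{R\,H(\Phi(w))-H(w)\}\to0,\qquad|\det D\Phi(w)|\to R^{-\lambda}.\tag{5}$$
Our constructions aim at these three conditions in $p_\beta$-probability.

## IV. MAIN RESULT

Constants $C$ are independent of $\beta$ and may change from line to line. We write $a\asymp b$ if $a=\gamma b$ for some $\gamma\in[C^{-1},C]$.

### A. Lipschitz maps

We call a globally subanalytic set or function *definable*. The following three known results are used.

**(P) Preparation** [7][5]. The domain of a definable function $f(y,u)$, $u\in\mathbb R$, has a finite partition into graphs $\{u=b(y)\}$ and bands $\{b_1(y)<u<b_2(y)\}$ over definable bases. On each band, $u\neq\theta(y)$ and
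$$f=a(y)|u-\theta(y)|^\gamma\,U(\psi_1,\dots,\psi_l),\qquad\psi_i=a_i(y)|u-\theta(y)|^{\gamma_i}.$$
The functions of $y$ are definable, except that $b_1,b_2$ may be infinite. The exponents are rational and the $\psi_i$ are bounded. The function $U$ is positive and analytic near the closure of the range of $(\psi_i)$. We call $\theta$ and the finite functions $b,b_1,b_2$ the *walls*.

**(V) Regular direction** [12] (in this form, see [10, Theorem 3.1 and the proof of Lemma 3.3]). Let $A_\beta\subset\mathbb R^d$ be a definable family of sets with empty interior. There is a uniformly bi-Lipschitz definable family of homeomorphisms $h_\beta$ of $\mathbb R^d$ such that $h_\beta(A_\beta)$ lies in the graphs of finitely many definable functions $\xi_1(\beta,y)\le\dots\le\xi_N(\beta,y)$. These functions are Lipschitz in $y\in\mathbb R^{d-1}$, uniformly in $\beta$.

**(L) Volumes** [1]. The volume of a definable family of bounded sets is a polynomial in definable functions of the parameter and their logarithms. In particular, if it tends to zero as a real parameter $T\to\infty$, it is $O(T^{-\gamma})$ for some $\gamma>0$.

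A function $F$ on $[\beta_0,\infty)\times(0,\infty)^d$ is called *moderate* if $F(P)\asymp F(P')$ whenever corresponding coordinates of $P$ and $P'$ are within a factor $2$. The first lemma is a variant of Valette's Lipschitz triangulation [11], and follows his scheme of induction.

**Lemma 1:** Let $\mathcal F$ be a finite set of definable functions of $(\beta,w)\in[1,\infty)\times\mathbb R^d$. There are $\beta_0$ and finitely many definable families of locally bi-Lipschitz injections $\Psi^j_\beta:(0,\infty)^d\to\mathbb R^d$, $\beta\ge\beta_0$, with the following properties.

(a) For each $\beta$, their images are disjoint and cover $\mathbb R^d$ up to a null set.

(b) For $f\in\mathcal F$, the function $f(\beta,\Psi^j_\beta(v))$ is moderate. For each $\beta$ and almost every $v$, the function $\rho_j(\beta,v)=v_1\cdots v_d|\det D\Psi_\beta^j(v)|$ is within a fixed factor of a positive moderate function.

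(c) Let $\beta'/\beta\in[B^{-1},B]$, and let $\kappa$ be an increasing $B$-bi-Lipschitz bijection of $(0,\infty)$. Then the maps
$$\Psi_\beta^j(v)\mapsto\Psi^j_{\beta'}(\kappa(v_1),\dots,\kappa(v_d))$$
extend to one bi-Lipschitz homeomorphism of $\mathbb R^d$. Its constant depends only on $B$ and the charts.

(proof) For $d=0$, each $f$ is eventually zero or asymptotic to a multiple of a power of $\beta$, so it is moderate. Assume the lemma in dimension $d-1$.

*Construction.* Apply (P) to every $f\in\mathcal F$ in each variable $w_k$. Let $A_\beta$ be the closure of the union of the graphs of all walls and the sets where the functions $f(\beta,\cdot)$ are not $C^1$. This is a definable family with empty interior. Differentiating the prepared form gives $|\partial_kf|\le C|f|/|w_k-\theta|$. Thus
$$|\nabla_wf|\le C|f|/\operatorname{dist}(w,A_\beta)\qquad(w\notin A_\beta).\tag{6}$$

Take $h_\beta$ and $\xi_i$ from (V), with $N\ge1$, and put $\ell_i=\xi_{i+1}-\xi_i$. For $u>0$, define
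$$\zeta_0=\xi_1-u,\qquad\zeta_i=\xi_i+\ell_i\frac{u}{1+u}\quad(0<i<N),\qquad\zeta_N=\xi_N+u.$$
Consider the finitely many functions $F(\beta,y,u)=f(\beta,h_\beta^{-1}(y,\zeta_i))$. The distance from $(y,\zeta_i)$ to the graphs is at least $u|\partial_u\zeta_i|/C$. So Eq.(6) gives, for almost every $u$,
$$|u\,\partial_uF|\le C|F|.\tag{7}$$
This is trivial where $\ell_i=0$. By Gronwall's inequality, changing $u$ by a bounded factor changes $F$ by a bounded positive factor.

Apply (P) to each $F$ in the variable $u$. Let $\mathcal F'$ consist of the $\ell_i$, the indicators of the bases, and the walls and coefficients $a$, extended by zero. The induction hypothesis for $\mathcal F'$ gives charts $\bar\Psi^j_\beta$. On each chart, $\ell_i$ is either identically zero or positive. Discard the pairs $(j,i)$ for which it is zero, and define
$$\Psi_\beta^{j,i}(v,u)=h_\beta^{-1}\big(y,\zeta_i(\beta,y,u)\big),\qquad y=\bar\Psi_\beta^j(v).$$
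Property (a) is immediate.

*Property (b).* Almost everywhere, $\rho_{j,i}\asymp\bar\rho_j\,u|\partial_u\zeta_i|$. The factor $u|\partial_u\zeta_i|$ equals $u$ or $\ell_iu/(1+u)^2$, so it is moderate.

Next, let $(\beta,v,u)$ and $(\beta',v',u')$ be within a factor $2$. Put $Y=(\beta,\bar\Psi^j_\beta(v))$, and define $Y'$ likewise. Then $g(Y)\asymp g(Y')$ for all $g\in\mathcal F'$, with some constant $C_0$. There are finitely many walls, so we can choose $u^*\asymp u$ outside all the intervals $[\,|g(Y)|/(2C_0),\,2C_0|g(Y)|\,]$, where $g$ is a wall. For every wall,
$$u^*-g(Y)\asymp u^*-g(Y')\ne0 .$$
Hence $(Y,u^*)$ and $(Y',u^*)$ lie in the same band, and (P) gives $F(Y,u^*)\asymp F(Y',u^*)$. By Eq.(7), $F(Y,u)\asymp F(Y',u')$.

*Property (c).* Let $\bar\Phi$ be the extension in dimension $d-1$. Write $\hat\xi_i(y)=\xi_i(\beta',\bar\Phi(y))$ and $\hat\ell_i=\hat\xi_{i+1}-\hat\xi_i$. Moderateness gives $\hat\ell_i\asymp\ell_i$ on a dense set, hence everywhere by continuity.

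Put $\kappa(0)=0$. Define a bi-Lipschitz bijection $\chi$ of $[0,1]$ by $\chi(u/(1+u))=\kappa(u)/(1+\kappa(u))$, and set
$$\phi(y,z)=\hat\xi_1-\kappa((\xi_1-z)_+)+\kappa((z-\xi_N)_+)+\sum_{i=1}^{N-1}\hat\ell_i\,\chi\Big(\min\Big\{1,\frac{(z-\xi_i)_+}{\ell_i}\Big\}\Big).$$
The $i$-th summand is taken to be zero where $\ell_i=0$. It is continuous, and its gradient on $\{\ell_i>0\}$ is at most $C(1+\hat\ell_i/\ell_i)\le C$. So $\phi$ is Lipschitz. Also, for every $y$, its slope in $z$ is at least $1/C$.

Therefore $(y,z)\mapsto(\bar\Phi(y),\phi(y,z))$ is a bi-Lipschitz homeomorphism. By construction, $\phi(y,\zeta_i(\beta,y,u))=\zeta_i(\beta',\bar\Phi(y),\kappa(u))$. Composing with $h_\beta$ and $h_{\beta'}^{-1}$ gives the required extension. (Q.E.D)

Lemma 1 controls functions only up to constant factors, whereas Eq.(5) requires exact limits. We obtain them by raising all coordinates, including $\beta$, to a common power close to one.

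**Lemma 2:** Let $F$ be definable on $[\beta_0,\infty)\times(0,\infty)^d$. Take sequences $\beta\to\infty$ and $\delta\to0^+$, and an arbitrary sequence of axis-parallel unit cubes. Let $(\log v_1,\dots,\log v_d)$ be uniform on the cube. Then
$$F(\beta^{1+\delta},v_1^{1+\delta},\dots,v_d^{1+\delta})=(1+o_P(1))\,F(\beta,v)\,|F(\beta,v)|^\delta$$
outside an event whose probability tends to zero. Here $o_P(1)$ tends to zero in probability.

(proof) Write $\tilde F$ for the left side and $[a]=a|a|^\delta$. Call $F$ *good* if the conclusion holds. Products of good functions are good. So are powers of the absolute value of a good function which is almost surely nonzero. Since $[a]-a\to0$ uniformly on bounded sets, $\tilde F-F\to0$ in probability wherever a good $F$ is bounded.

For $d=0$, the lemma follows from the Puiseux expansion. Assume that definable functions of $(\beta,v_1,\dots,v_{d-1})$ are good. Let $g$ be one of them, and put $u=v_d$. By homogeneity,
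$$|[u]-[g]-[u-g]|\le C\delta\max(u,|g|)^{1+\delta}.$$
Given the other variables, $\log u$ is uniform on a unit interval. Hence $\max(u,|g|)/|u-g|$ is bounded in probability. It follows that $u-g$ is good.

Now apply (P) to $F$ in $u$. The indicators of the bases are good, and so is $u-g$ for every wall $g$. Thus, with probability tending to one, the two arguments of $F$ lie in the same band. There, $a|u-\theta|^\gamma$ is good, and the $\psi_i$ are good and bounded. Therefore $U(\tilde\psi)/U(\psi)\to1$ and $U(\psi)^\delta\to1$, which proves that $F$ is good. (Q.E.D)

**Theorem 1:** For every $H,W,\varphi$ as in Section II and every $R>1$, there is a uniformly bi-Lipschitz family $\{\Phi_\beta\}$ such that
$$J_\beta(\Phi_\beta)\to1,\qquad I_\beta(\Phi_\beta)\to0\qquad(\beta\to\infty).$$

(proof) Apply Lemma 1 to $\mathcal F=\{1_W,H1_W\}$. By (b), each chart lies inside $W$ for all $\beta$, or outside $W$ for all $\beta$. The estimates below concern the charts inside $W$.

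Let $E_T=\{v:\max_i|\log v_i|>\log T\}$. By (L), $\Psi^j_{\beta_0}(E_T)$ has volume $O(T^{-\gamma})$. By (b), $\rho_j(\beta,v)\le C\beta^C\rho_j(\beta_0,v)$ almost everywhere. So, for a sufficiently large fixed $M$,
$$p_\beta\big(\Psi^j_\beta(E_{\beta^M})\big)\le C\beta^{C-\gamma M}/Z(\beta)\to0.\tag{8}$$

Put $\delta=\log R/\log\beta$, so that $\beta^{1+\delta}=R\beta$. Define
$$\kappa(u)=u\,\min\{R^M,\max\{R^{-M},u^\delta\}\}.$$
For large $\beta$, its slope lies in $[R^{-M},2R^M]$. Let $\Phi_\beta$ be the map in Lemma 1(c), with $\beta'=R\beta$. These maps are uniformly bi-Lipschitz. They map $W$ onto $W$, because the charts inside $W$ are dense in it. Outside the sets in Eq.(8), $\Phi_\beta$ acts by $v_i\mapsto v_i^{1+\delta}$, and almost everywhere there
$$|\det D\Phi_\beta|=(1+\delta)^d\,\tilde\rho_j/\rho_j.$$

In the coordinates $\log v$, the density of $p_\beta$ is $g=e^{-\beta H}\varphi\rho_j/Z(\beta)$. Fix $T$, and consider the unit lattice cubes which meet $\{\beta H\le T\}$. By (b), $g$ varies by at most a factor $C_T$ on each of them, apart from a null set. Since $\beta H$ is tight, these cubes carry nearly all the mass when $T$ is large. This has two consequences.

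First, Lemma 2 holds in $p_\beta$-probability. Indeed, its conclusion is uniform over unit cubes, because the sequence of cubes was arbitrary.

Second, $g\le C_T$ on these cubes, since each has mass at most one. In the other direction, Eq.(8) gives, for every $\eta>0$,
$$p_\beta(g<\beta^{-\eta})\le o(1)+C\beta^{-\eta}(\log\beta)^d\to0 .$$
Thus $\log g/\log\beta\to0$ in probability. By Eq.(2), $\log\rho_j/\log\beta\to-\lambda$, that is, $\rho_j^\delta\to R^{-\lambda}$. The gamma limit of $\beta H$ similarly gives $H^\delta\to R^{-1}$.

Apply Lemma 2 to the bounded coordinates of $\Psi_\beta^j$, to $H\circ\Psi^j_\beta$, and to $\rho_j$. The last function is definable if it is set to zero where the derivative does not exist. We obtain the three conditions of Eq.(5). Hence $Q\to1$ in probability and $\|p_\beta-p^{\Phi_\beta}\|\to0$. Eq.(3) gives $J_\beta\to1$.

Finally, $H\circ\Phi_\beta\asymp H$ by (b). So $|\log Q|$ is bounded both by $C(1+\beta H)$ and by $C(1+\beta H\circ\Phi_\beta)$. It is therefore uniformly integrable under $p_\beta$ and under $p^{\Phi_\beta}$. It tends to zero in probability under both, so $I_\beta\to0$. (Q.E.D)

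### B. Smooth maps in dimension at most two

Here we use results of Greenblatt [2]. Let $F\ge0$ be smooth near $0\in\mathbb R^2$, with $F(0)=0$ and a nonzero Taylor series. Let the diagonal meet the boundary of its Newton polygon at $(\tau,\tau)$. The smallest face containing this point is the *principal face*. For a compact edge $e$, let $F_e$ be the sum of the Taylor terms on $e$.

The coordinates are *superadapted* if, for every compact edge $e$ meeting the diagonal, all nonzero real roots of $F_e(\pm1,y)$ have multiplicity less than $\tau$. Smooth superadapted coordinates always exist. Suppose that, in such coordinates, $\tau>1$ and the principal face is compact. Then, for smooth $\psi$ supported near $0$,
$$\int e^{-\beta F}\psi\,dx\,dy=(C_F\psi(0)+o(1))\,\beta^{-1/\tau}(\log\beta)^l.\tag{9}$$
Here $l=1$ for a vertex and $l=0$ for an edge. The constant $C_F>0$ depends only on the polygon and the terms on the principal face. Eq.(9) is the Laplace transform of the sublevel asymptotics in [2].

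**Theorem 2:** Let $d\le2$, and suppose that all ground states lie in the interior of $W$. For every $R>1$ and $\epsilon>0$, there is a $C^\infty$ diffeomorphism $\Phi$ of $W$, independent of $\beta$, such that
$$\liminf_{\beta\to\infty}J_\beta(\Phi)\ge1-\epsilon .$$

(proof) We construct $\Phi$ as the time $\log R$ map of a vector field $X$.

Outside a finite set $S$, which is empty if $d=1$, each ground state has analytic coordinates in which $H=y^{2k}$. If such a point belongs to the support of $p_\infty$, then $\lambda=1/(2k)$. The local field $X=-\lambda y\partial_y$ satisfies $XH=-H$. On the ground states, it vanishes and has divergence $-\lambda$. A partition of unity preserves these three properties. Thus we obtain a flow satisfying Eq.(5), in probability, near any compact set $K\subset\operatorname{supp}p_\infty\setminus S$.

Next, let $w_0\in S$ be an atom of $p_\infty$, and take superadapted coordinates there. If $\tau=1$, the Hessian is positive definite and $\lambda=1$. We then use Morse coordinates and $X=-(x\partial_x+y\partial_y)/2$. So assume $\tau>1$.

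The principal face is compact. Suppose instead that it is, say, a horizontal ray. Formal factors of an analytic germ are analytic up to units. So there are analytic coordinates with $H=y^\tau G$, where $G(x,0)$ has order $a<\tau$. If $a\ge1$, then $|\partial_x^aG|\ge1/C$ near $0$. For fixed $y$, the set $\{x:H<h\}$ then has length at most $C(h/|y|^\tau)^{1/a}$. Integrating in $y$ gives, for small $\eta$,
$$\operatorname{vol}\{|x|,|y|<\eta,\ H<h\}\le C\eta^{1-a/\tau}h^{1/\tau}.$$
This also holds for $a=0$. Since $H\le C|y|^\tau$ implies $Z(\beta)\ge\beta^{-1/\tau}/C$, the point $w_0$ is not an atom, a contradiction.

Choose $\alpha_1,\alpha_2>0$ such that the line $\alpha_1i+\alpha_2j=1$ contains the principal face. By Eqs.(2) and (9), $\alpha_1+\alpha_2=1/\tau=\lambda$, and the mass near $w_0$ concentrates at $w_0$. Put $X=-\alpha_1x\partial_x-\alpha_2y\partial_y$ and
$$H_1(x,y)=R\,H(R^{-\alpha_1}x,R^{-\alpha_2}y),\qquad H_2=(H+H_1)/2.$$
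The functions $H,H_1,H_2$ have the same polygon and the same principal terms. The coordinates are superadapted for $H_1$. They are also superadapted for $H_2$, because $(H_2)_e\ge H_e/2\ge0$. Applying Eq.(9) three times,
$$\int\big(e^{-\beta H/2}-e^{-\beta H_1/2}\big)^2\psi\,dx\,dy=o(Z(\beta)).$$
Hence $\beta(H_1-H)\to0$ in probability near $w_0$. The flow fixes $w_0$ and has Jacobian $R^{-\lambda}$ there. So Eq.(5) holds in probability near $w_0$.

Choose $K$ so that $K$ and the atoms in $S$ together have $p_\infty$-mass greater than $1-\epsilon/2$. Cut off the fields in disjoint interior neighborhoods of these sets, and add them. Then $\limsup\|p_\beta-p^\Phi\|\le\epsilon/2$, and Eq.(3) completes the proof. (Q.E.D)

### C. Smooth maps in higher dimension

From now on, $d\ge3$, $W$ is the unit ball, and $\varphi$ is constant. Write $w=(x,z)\in\mathbb R^{d-1}\times\mathbb R$ and $q(w)=|x|^2-z^2$. The cone $\mathcal C=\{q=0\}\setminus\{0\}$ consists of the points $e=(|z|\theta,z)$, with $\theta\in S^{d-2}$ and $z\neq0$. It carries the measure $\sigma(de)=|z|^{d-3}dz\,d\theta$.

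For a scale $\varepsilon=\varepsilon(\beta)\to0$, introduce coordinates $(e,s)$ by
$$w=\varepsilon\big(\sqrt{z^2+\varepsilon s}\;\theta,\ z\big),\qquad z^2+\varepsilon s>0.$$
In these coordinates, $z$ denotes the rescaled height. We have
$$q(w)=\varepsilon^3s,\qquad dw=\tfrac12\varepsilon^{d+1}(z^2+\varepsilon s)^{(d-3)/2}\,ds\,dz\,d\theta.\tag{10}$$

**Lemma 3:** Suppose that, under both $p_\beta$ and $p_{R\beta}$, the law of $w/\varepsilon$ converges to a probability measure absolutely continuous with respect to $\sigma$. Let $\{\Phi_\beta\}$ be uniformly smooth, with $J_\beta(\Phi_\beta)$ bounded away from zero along a sequence. Then, along a subsequence, $D\Phi_\beta(0)\to\Lambda$, where for some $c>0$ and all measurable $E\subset\mathcal C$,
$$q\circ\Lambda=c^2q,\qquad|\det\Lambda|=c^d,\qquad\sigma(\Lambda E)=c^{d-2}\sigma(E).\tag{11}$$
Moreover, for some functions $a_\beta$, locally uniformly on $\mathcal C\times\mathbb R$,
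$$\Phi_\beta:(e,s)\mapsto\big(\Lambda e+o(1),\ c^2s+a_\beta(e)+o(1)\big).\tag{12}$$

(proof) Put $T_\beta(\omega)=\Phi_\beta(\varepsilon\omega)/\varepsilon$. By equicontinuity, along a subsequence $DT_\beta$ converges locally uniformly to a constant invertible matrix $\Lambda$.

By Eq.(3), the total variation distance between $(\Phi_\beta)_*p_\beta$ and $p_{R\beta}$ stays away from one. Hence $T_\beta(0)$ is bounded, and we may assume $T_\beta\to T$, where $T(\omega)=b+\Lambda\omega$. For the same reason, the two rescaled limit laws are not mutually singular.

Thus $q\circ T$ vanishes on a set of positive $\sigma$-measure. Since $q$ is irreducible, $q\circ T$ is a constant multiple of $q$. Comparing linear terms gives $b=0$. Comparing signatures shows that the multiple is positive. This proves Eq.(11), since $\sigma/2$ is the Leray measure $d\omega/dq$.

The second coordinate of the image is $s'=q(T_\beta(\omega))/\varepsilon$. The vector $\nu=\partial_s\omega/\varepsilon$ is locally bounded and satisfies $\nabla q(\omega)\cdot\nu=1$. Hence
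$$\partial_ss'=\nabla q(T_\beta(\omega))\cdot DT_\beta(\omega)\nu\to c^2$$
locally uniformly. Integration in $s$ gives Eq.(12). (Q.E.D)

We also use a standard rearrangement argument. For $a,b>0$,
$$\int\min(af,bg)\le\int_0^\infty\min\big(|\{af>y\}|,\,|\{bg>y\}|\big)\,dy,\tag{13}$$
with equality if the superlevel sets of $f$ and $g$ are nested. Furthermore, suppose that $\int\min(af,bg)\le\int\min(af^*,bg^*)$ for all $a,b\ge0$. Applying this once in each variable of the double integral gives
$$J(f,g)\le J(f^*,g^*).\tag{14}$$

For $a,b>0$, let $\mu_{a,b}=\exp(-as^2-bz^6)/Z_{a,b}$ be a probability density with respect to $\sigma(de)\,ds$. Its normalization $Z_{a,b}$ is proportional to $a^{-1/2}b^{-(d-2)/6}$.

**Theorem 3:** Let $d\ge3$ and $H=q^2+z^6$, with the uniform prior on the unit ball. The largest value of $\limsup_\beta J_\beta(\Phi_\beta)$ over uniformly smooth families is
$$J^*(R)=\max_{c>0}J(\mu_{1,1},\mu_{Rc^4,Rc^6}).$$
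For some $\gamma_d>0$ and all $R>1$,
$$J^*(R)\le1-\gamma_d\min(1,\log R),\qquad J^*(R)\le2R^{-1/30}.$$

(proof) Take $\varepsilon=\beta^{-1/6}$, so that $\beta H=s^2+z^6$. By Eq.(10) and dominated convergence, the densities of $p_\beta$ and $p_{R\beta}$ converge to $\mu_{1,1}$ and $\mu_{R,R}$, locally uniformly and in $L^1$.

Consider a sequence along which $J_\beta(\Phi_\beta)$ has a positive limit, and apply Lemma 3. On compact sets, the density of $p^{\Phi_\beta}$ is uniformly $g_\beta+o(1)$, where
$$g_\beta(e,s)=\frac{c^d}{Z_{R,R}}\exp\big\{-R(c^2s+a_\beta(e))^2-R\,z(\Lambda e)^6\big\}.$$
By Eq.(11), this is a probability density. By Eq.(4), $J_\beta(\Phi_\beta)=J(\mu_{1,1},g_\beta)+o(1)$.

For fixed $e$, apply Eq.(13) in $s$. It shows that removing the shift $a_\beta(e)$ cannot decrease $\int\min(a\mu_{1,1},bg_\beta)$. By Eq.(11), $|z(\Lambda e)|$ and $c|z(e)|$ have the same distribution under $\sigma$. For fixed $s$, Eq.(13) therefore allows us to replace $z(\Lambda e)$ by $cz(e)$ as well. Eq.(14) now gives
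$$J(\mu_{1,1},g_\beta)\le J(\mu_{1,1},\mu_{Rc^4,Rc^6}).$$
Conversely, this value is the limit for any smooth diffeomorphism of $W$ which equals $w\mapsto cw$ near the origin.

Put $a=Rc^4$ and $b=Rc^6$. By Eq.(3),
$$J(\mu_{1,1},\mu_{a,b})\le\operatorname{sech}(\tfrac12\log a)\,\operatorname{sech}(\tfrac12\log b)^{(d-2)/3}.$$
The right side tends to zero as $c\to0$ or $c\to\infty$, so the maximum exists. Since $a^3/b^2=R$, one of $|\log a|$ and $|\log b|$ is at least $\frac15\log R$. This proves the second bound.

For the first bound, compare the probabilities of $\{s^2\le1\}$ and of $\{z^6\le1\}$ under the two densities. One of these differences is at least $\gamma_d\min(1,\log R)$, and Eq.(3) applies. (Q.E.D)

The obstruction is that a smooth map scales $s$ by $c^2$ when it scales $z$ by $c$, whereas this energy requires $c^3$. In the next example, smooth maps may give no improvement at all.

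**Theorem 4:** Let $d\ge6$ and $H=(q^2-z^6)^2+z^{14}$, with the uniform prior on the unit ball. Then $\lambda=(d+2)/14$, and every uniformly smooth family satisfies
$$\limsup_{\beta\to\infty}J_\beta(\Phi_\beta)\le\max\{J_0(R),\,1/2\}.$$
In particular, for small $\Delta t/t>0$, Eq.(1) is the optimum over all uniformly smooth families.

(proof) Take $\varepsilon=\beta^{-1/14}$. Then $\beta H=y^2+z^{14}$, where $y=(s^2-z^6)/\varepsilon$.

We first find the limit laws. Put $k=(d-3)/2$. Since $|s|\le|z|^3+\sqrt{\varepsilon|y|}$,
$$(z^2+\varepsilon|s|)^ke^{-y^2}\le C\{(z^2+|z|^3)^k+\varepsilon^{3k/2}\}e^{-y^2/2}.$$
With $h=\big||s|-|z|^3\big|$, we have $\varepsilon|y|\ge\max(|z|^3h,h^2)$. Hence
$$\varepsilon^{-1}\int e^{-y^2/2}\,ds\le C\min(|z|^{-3},\varepsilon^{-1/2}).$$
It follows that $\varepsilon^{-1}\int e^{-\beta H}(z^2+\varepsilon s)_+^k\,ds$ is at most $Ce^{-z^{14}}\{|z|^{d-6}(1+|z|)^k+1\}$. This is integrable because $d\ge6$.

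Laplace's method in $s$ and dominated convergence in $z$ now give $Z(\beta)\asymp\varepsilon^{d+2}$, which determines $\lambda$. For $a\in\{1,R\}$, they also show that the law of $(e,s)$ under $p_{a\beta}$ converges to the law proportional to
$$|z|^{-3}e^{-az^{14}}\,\sigma(de)\,(\delta_{|z|^3}+\delta_{-|z|^3})(ds).$$
Given $e$, the conditional mass near each of the two sheets $s=\pm|z|^3$ tends to $1/2$, locally uniformly in $e$.

Consider a sequence along which $J_\beta(\Phi_\beta)$ has a positive limit, and apply Lemma 3.

*Case $c=1$.* On $K=\{|w|\le M\varepsilon\}$, the Jacobian of $\Phi_\beta$ tends uniformly to one in absolute value. So the superlevel sets of $1_K\,p_{R\beta}\circ\Phi_\beta$ have at most $1+o(1)$ times the volume of those of $p_{R\beta}$. The superlevel sets of $p_\beta$ and $p_{R\beta}$ are nested. Eqs.(13) and (14) give
$$J(1_Kp_\beta,1_Kp^{\Phi_\beta})\le(1+o(1))\,J(p_\beta,p_{R\beta}).$$
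Using Eq.(4) and letting $M\to\infty$, we see that the limit is at most $J_0(R)$.

*Case $c\ne1$.* We claim that $|z(\Lambda e)|^3\ne c^2|z(e)|^3$ for almost every $e$. Otherwise, by analyticity, $|z(\Lambda e)|=c^{2/3}|z(e)|$ on a whole component of $\mathcal C$. Apply Eq.(11) to the part $\{|z|<1\}$ of this component. It gives $c^{d-2}=c^{2(d-2)/3}$, a contradiction.

Choose a compact set $K\subset\mathcal C$ on which the claim holds, with limiting $p_\beta$-mass at least $1-\epsilon$. For $\eta>0$, let $S_\eta=\{\,||s|-|z|^3|<\eta\,\}$. This set has mass tending to one under both distributions.

Take two points of $S_\eta$ over the same $e\in K$, one near each sheet. By Eq.(12), the $s$-coordinates of their images differ by $2c^2|z(e)|^3+O(\eta)+o(1)$. If both images lay in $S_\eta$, this difference would be within $O(\eta)+o(1)$ of either $0$ or $2|z(\Lambda e)|^3$. For small $\eta$ and large $\beta$, this is impossible, uniformly on $K$.

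Thus, over each $e\in K$, at most one sheet sends points into $S_\eta$. Therefore
$$\limsup p_\beta(\Phi_\beta^{-1}S_\eta)\le\tfrac12+\epsilon,\qquad p^{\Phi_\beta}(\Phi_\beta^{-1}S_\eta)\to1.$$
Since $\epsilon$ is arbitrary, Eq.(3) shows that the limit is at most $1/2$. (Q.E.D)

## V. DISCUSSION

Three points deserve comment.

The first is the role of $\lambda$. In the ordinary method, it determines the rejection rate. For the maps of Theorem 1, it appears instead as the typical volume contraction $R^{-\lambda}$. The rejection rate then vanishes for every fixed $R$, whatever the order $m$ of the pole and the number of components of the ground states.

The second is the threshold between dimensions two and three. It parallels Varchenko's theorem [13] that coordinates adapted to the Newton polyhedron exist in the plane but not always in space. The energy in Theorem 3 is modeled on his three-dimensional counterexample. Theorems 1 and 3 together have a consequence for learned maps. For this energy, uniformly bi-Lipschitz maps can achieve $J_\beta\to1$, but no such family also has bounded second derivatives.

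The third is the scope of the results. Theorem 1 is an existence theorem, and its maps depend on $\beta$. It gives neither a convergence rate nor an efficient way to compute them. As in [6], the energy is deterministic and the exchange ratio is measured in equilibrium. We make no claim about mixing times.

## VI. CONCLUSION

We studied whether the low temperature loss in the exchange ratio can be removed by a change of variables. For real analytic energies on a ball or cube, with a positive continuous prior and a fixed ratio of temperatures, we obtained the following answers.

1) Uniformly bi-Lipschitz maps always make the exchange ratio tend to one and the symmetrized Kullback divergence tend to zero.
2) One smooth map makes the loss arbitrarily small if $d\le2$ and the ground states are interior. For each $d\ge3$, there is a polynomial for which no uniformly smooth family does so.
3) For each $d\ge6$, there is a polynomial for which the ordinary exchange is asymptotically optimal among uniformly smooth families whenever $J_0(R)\ge1/2$.

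It remains to compute the Lipschitz maps for specific learning machines, and to characterize the singularities for which smooth maps suffice.
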